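\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpi}{\hat{\pi}}
\newcommand{\Reach}{\textsc{Reach}}

\title{Preference-based Reinforcement Learning\\ with an Elementary Finite-Time Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference-based Reinforcement Learning (PbRL) seeks a near-optimal policy when the only feedback is comparisons between trajectories. Xu, Wang, Yang, Singh and Dubrawski (2020) proved finite-time guarantees for PEPS, a method that navigates to each state and runs a dueling bandit algorithm there. Their proof relies on a value-dependent regret bound for the navigation subroutine EULER. We give a self-contained proof of their guarantees in under two pages. For navigation we use greedy Q-learning with a one-line multiplicative update. The product of the Q-values telescopes along every episode, so visits can be counted deterministically, and the only tail bound we need is Markov's inequality. The proof also reduces the lower-order term, and it shows that the better step complexity and the better comparison complexity of the two original guarantees hold together.
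\end{abstract}

\section{Introduction}

A person who cannot assign a numerical reward to a behavior can often still say which of two behaviors is better. Preference-based Reinforcement Learning (PbRL) studies how to learn from such judgments. Xu et al.~\cite{xu} gave the first finite-time analysis for tabular problems. Their main result concerns Preference-based Exploration and Policy Search (PEPS), which needs no simulator. It comes in two versions, one with fewer comparisons and one with fewer steps \cite[Theorems 5 and 7]{xu}.

The difficulty lies in reaching the states at which actions must be compared. If the best policy reaches a state with probability $\mu$, the learner needs $\Omega(\mu N)$ visits in $N$ episodes, and it needs them once $N$ is of order $1/\mu$, up to factors polynomial in the size of the problem. A worst-case $\sqrt N$ regret bound gives this only for $N$ of order $1/\mu^2$. The proof in~\cite{xu} therefore imports a regret bound for EULER~\cite{euler} that scales with the optimal value (see also \cite[Lemma 3.4]{rewardfree}). Behind that bound are an estimated transition model, empirical Bernstein bonuses, coupled upper and lower value estimates, and a long variance analysis. Yet PEPS only needs a constant fraction of the best possible number of visits. This suggests a question:
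\begin{center}
\textbf{Can the guarantees of PEPS be proved directly, without a regret theorem?}
\end{center}

\textbf{Our Contributions.} We show that they can. Xu et al.\ leave the choice of navigation subroutine open and analyze the choice EULER. We make a different choice and keep their assumptions.
\begin{itemize}
\item We give a navigation rule with no model, no visit counts and no bonuses, and prove that it collects enough visits (Lemma~\ref{lem:reach}). The proof consists of one moment bound and one telescoping product.
\item We derive both versions of the main result from a single error bound at each state (Theorem~\ref{thm:main}). No outside result is used. The dueling bandit algorithm is an input to the theorem, as it is in~\cite{xu}.
\item The resulting bounds are stronger. The lower-order term loses a factor of the number of states and a logarithm, and the version with fewer steps no longer needs more comparisons.
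\end{itemize}

\textbf{Related Work.} The design of PEPS is due to~\cite{xu}. It builds on backward policy search~\cite{psdp} and the performance difference identity~\cite{kl}. Navigating to one state at a time, and ignoring states that no policy reaches often, appear in reward-free exploration~\cite{rewardfree}. We keep all of these ideas.

We know of no later proof of the same guarantees. The closest work is that of Zhang, Wei and Ying~\cite{bsad}, who combine backward dueling with model-free exploration using bonuses. Their visit bound is quadratic in $1/\mu$ and their guarantees are instance-dependent. Wang, Liu and Jin~\cite{wlj} reduce utility-based PbRL to ordinary RL, but require a known link function. For exploration itself, Ridel and Cohen~\cite{rc} replace repeated calls to EULER by online mirror descent over Bernstein confidence sets. Lee and Oh~\cite{eqo} simplify minimax regret analysis by allowing estimates that are only approximately optimistic, as we also do. Their method still estimates the model, and its analysis rests on six concentration events.

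Our navigation rule has several precedents. Greedy Q-learning from optimistic initial values was analyzed in~\cite{edm}. Charging exploration to the total decrease of a value table is the method of Koenig and Simmons~\cite{ks} in deterministic problems and of Efroni et al.~\cite{efroni} in stochastic ones. Losing a factor $1+O(1/H)$ in each of $H$ layers is familiar from~\cite{azar,jinq}, and multiplicative factors $1+\eta x$ from the Prod algorithm~\cite{prod}. To our knowledge, the update~(\ref{eq:update}) and its analysis are new.

\section{Problem Setup}

\textbf{MDP Formulation.} We use the model of~\cite{xu}. There are $S$ states, split into disjoint layers $\cS_0,\dots,\cS_{H-1}$ with $H\le S$, and a set $\cA$ of $A\ge2$ actions. Every episode starts at $s_0\in\cS_0$. Action $a$ at state $s$ earns a hidden reward $r(s,a)\in[0,1]$ and moves to the next layer according to an unknown law $p(\cdot\mid s,a)$. A policy $\pi$ maps states to actions, and $v^\pi(s)$ is its expected total reward from $s$ onward. An optimal policy $\pi^*$ is assumed to satisfy $v^{\pi^*}(s)\le1$ at every state, so all values lie in $[0,1]$. We write $a\circ\pi$ for playing $a$ first and following $\pi$ afterwards, and put
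\[
\mu(s)=\max_\pi \Pr\nolimits_\pi[\text{the episode visits }s].
\]

\textbf{Preferences and sample complexity.} The learner may submit two trajectories $\tau,\tau'$ that run from the same layer to the end. It receives a fresh random answer, either $\tau\succ\tau'$ or $\tau'\succ\tau$. Given $\eps,\delta\in(0,1)$, it must find, with probability at least $1-\delta$, an \emph{$\eps$-optimal} policy $\hpi$, meaning $v^{\pi^*}(s_0)-v^{\hpi}(s_0)\le\eps$. Environment steps and comparisons are counted separately.

\textbf{Dueling Bandit Algorithms.} An arm $\hat a$ is \emph{$\xi$-good} if $\Pr[\hat a\succ a]\ge1/2-\xi$ for every arm $a$. The two versions of PEPS take the following two kinds of subroutine.

\begin{definition}\label{def:duel}
Fix $\alpha\ge1$ and a failure probability $\delta'$. A dueling bandit algorithm $\cM$ is \emph{PAC} if, given $\xi\in(0,1]$, it stops within $\Psi(A,\xi,\delta')\xi^{-\alpha}$ comparisons and returns a $\xi$-good arm with probability at least $1-\delta'$. It is \emph{target-free} if, without being given $\xi$, the arm it recommends after any fixed number $m\ge\Psi(A,\xi,\delta')\xi^{-\alpha}$ of comparisons is $\xi$-good with probability at least $1-\delta'$.
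\end{definition}

Here $\Psi\ge1$ is a polynomial bound in $A$, $\log(1/\xi)$ and $\log(1/\delta')$. As is implicit in~\cite{xu}, it is nonincreasing in $\xi$ and grows by at most a constant factor when $\xi$ is halved.

\subsection{Preference Probabilities}

Let $\phi_s(\pi,\pi')+1/2$ be the probability that a rollout of $\pi$ from $s$ is preferred to an independent rollout of $\pi'$ from $s$. Preferences are tied to rewards by the following assumption of~\cite{xu}.

\begin{assumption}\label{as:pref}
For some constant $C_0>0$, we have $\phi_s(\pi,\pi')\ge C_0\,(v^\pi(s)-v^{\pi'}(s))$ whenever $v^\pi(s)>v^{\pi'}(s)$.
\end{assumption}

Decreasing $C_0$ preserves the assumption, so we take $C_0\le1$. Constants below may depend on $C_0$, on $\alpha$ and on the growth factor of $\Psi$.

\section{Reaching a State without a Simulator}

Fix a target $z\in\cS_h$. Algorithm~\ref{alg:reach} keeps a number $Q(x,a)>0$ for each action at each state in an earlier layer. It acts greedily and moves $Q(x,a)$ multiplicatively toward the value of the next state.

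\begin{algorithm}[ht]
\caption{\Reach$(z,N)$: Multiplicative Q-learning for a target $z\in\cS_h$}\label{alg:reach}
\begin{algorithmic}[1]
\State Let $\ell=\log(4S^2N/\delta)$ and $\eta=1/(H^2\ell)$. Set $Q(x,a)\gets1$ in all layers before $h$.
\State Throughout, $V(x)$ means $\max_aQ(x,a)$ before layer $h$, and $\mathbf 1[x=z]$ on layer $h$.
\For{each of $N$ episodes, and each layer $j=0,\dots,h-1$}
\State At the current state $x$, play an action $a$ maximizing $Q(x,a)$ and observe the next state $y$.
\State Update
\begin{equation}\label{eq:update}
Q(x,a)\gets Q(x,a)\,\frac{1+\eta V(y)}{1+\eta Q(x,a)}.
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:reach}
With probability at least $1-\delta/(4S)$, the number $n$ of episodes in which \Reach$(z,N)$ visits $z$ satisfies
\[
n\ge \mu(z)N/8-2SAH^2\ell^2 .
\]
\end{lemma}

The proof, in Appendix~\ref{app:reach}, reads the update in two ways. In terms of $1/Q$ it is affine, so a high moment can be bounded by induction, and this keeps $V(s_0)$ above $\mu(z)/8$. In terms of $Q$, greediness makes the numerator at one step equal to the denominator at the next. The product of all Q-values therefore shrinks in every episode that misses $z$. That product cannot become too small, so there must be many visits.

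\section{Combining Exploration and Policy Search}

We state the algorithm and the main theorem in Section~\ref{sec:main}, and compare them with~\cite{xu} in Section~\ref{sec:disc}.

\subsection{PEPS with Multiplicative Q-learning}\label{sec:main}

Set
\[
\iota=\log\frac{SAH}{\eps\delta},\qquad
\psi=\Psi\Big(A,\frac{\eps}{H},\frac{\delta}{4S}\Big),\qquad
\xi_0=\frac{C_0\eps}{2H},\qquad
K=\Big\lceil\Psi\Big(A,\xi_0,\frac{\delta}{4S}\Big)\xi_0^{-\alpha}\Big\rceil .
\]
Thus $K=O(H^\alpha\psi/\eps^\alpha)$ comparisons suffice to find a $\xi_0$-good arm. Algorithm~\ref{alg:peps} is PEPS with \Reach\ as its navigation subroutine and at most $K$ comparisons per state.

\begin{algorithm}[ht]
\caption{PEPS \cite{xu}, with \Reach\ for navigation}\label{alg:peps}
\begin{algorithmic}[1]
\Require Dueling bandit algorithm $\cM$, number $N$ of episodes per state
\State Choose $\hpi$ arbitrarily.
\For{$h=H-1,\dots,0$ and each $s\in\cS_h$}
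\State Start a new copy of $\cM$ on the arms $\cA$, with failure probability $\delta/(4S)$.
\State Run \Reach$(s,N)$. Until $\cM$ stops or has made $K$ comparisons, use each successive pair of visits to $s$ to answer its next query $(a,a')$: finish the two episodes with $a\circ\hpi$ and $a'\circ\hpi$, and compare the two trajectories from $s$ onward.
\State Set $\hpi(s)$ to the arm recommended by $\cM$, if there is one.
\EndFor
\Ensure Policy $\hpi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:pref}, there is a constant $c_0$ such that Algorithm~\ref{alg:peps} returns an $\eps$-optimal policy with probability at least $1-\delta$ in each of the following cases:
\begin{itemize}
\item[(a)] $\cM$ is PAC, is run with accuracy $\xi_0$, and
$\displaystyle N\ge c_0\Big(\frac{H^{\alpha}S\psi}{\eps^{\alpha+1}}+\frac{S^2AH^2\iota^2}{\eps}\Big)$;
\item[(b)] $\cM$ is target-free and
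$\displaystyle N\ge c_0\Big(\frac{H^{\alpha-1}S\psi}{\eps^{\alpha}}+\frac{S^2AH^2\iota^2}{\eps}\Big)$.
\end{itemize}
In both cases it takes at most $HSN$ steps and makes at most $SK=O(H^\alpha S\psi/\eps^\alpha)$ comparisons.
\end{theorem}

For a concrete rate, write $\phi(i,j)=\Pr[i\succ j]-1/2$. Arms satisfy \emph{strong stochastic transitivity} (SST) if they can be ordered so that $\phi(i,j)\ge0$ for $i<j$, and $\phi(i,k)\ge\max\{\phi(i,j),\phi(j,k)\}$ for $i<j<k$. Under SST, OPT-Maximize~\cite{optmax} is PAC with $\alpha=2$ and $\Psi=O(A\log(1/\delta'))$. Standard doubling makes any PAC algorithm target-free, which gives the following.

\begin{corollary}\label{cor}
Let Assumption~\ref{as:pref} hold, and let the arms $\{a\circ\pi\}_{a\in\cA}$ satisfy SST at every state and for every $\pi$. Then an $\eps$-optimal policy can be found with probability at least $1-\delta$ using
\[
O\Big(\frac{H^2S^2A\log(4S/\delta)}{\eps^2}+\frac{S^3AH^3\iota^2}{\eps}\Big)\text{ steps and }
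O\Big(\frac{H^2SA\log(4S/\delta)}{\eps^2}\Big)\text{ comparisons.}
\]
\end{corollary}

\subsection{Discussion}\label{sec:disc}

\textbf{Comparing with the original bounds.} The table lists the guarantees up to constants, with $\psi'=\Psi(A,\eps/(HS),\delta/(4S))$. Since $\psi\le\psi'$ and $H\le S$, cases (a) and (b) give the bounds of Theorems 5 and 7 of~\cite{xu} for every $\alpha\ge1$. The episode budgets prescribed there also meet our conditions on $N$.

\begin{center}
\begin{tabular}{lll}
\toprule
& Steps & Comparisons\\
\midrule
\cite[Theorem 5]{xu} & $H^{\alpha+1}S^2\psi/\eps^{\alpha+1}+S^4AH^3\iota^3/\eps$ & $H^\alpha S\psi/\eps^\alpha$\\
Theorem~\ref{thm:main}(a) & $H^{\alpha+1}S^2\psi/\eps^{\alpha+1}+S^3AH^3\iota^2/\eps$ & $H^\alpha S\psi/\eps^\alpha$\\
\midrule
\cite[Theorem 7]{xu} & $H^{\alpha}S^2\psi'/\eps^{\alpha}+S^4AH^3\iota^3/\eps$ & $H^{\alpha-1}S^2\psi'/\eps^\alpha$\\
Theorem~\ref{thm:main}(b) & $H^{\alpha}S^2\psi/\eps^{\alpha}+S^3AH^3\iota^2/\eps$ & $H^\alpha S\psi/\eps^\alpha$\\
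\bottomrule
\end{tabular}
\end{center}

\textbf{The choice of subroutine.} We replace EULER and do not reprove its regret bound. However, Appendix~\ref{app:main} applies to any subroutine that observes episodes only up to layer $h$ and satisfies the visit bound~(\ref{eq:visits}). Xu et al.\ obtain such a bound for EULER from its regret theorem, for $N\ge c_0S^3AH^2\iota^3/\eps$. With that input, the same argument covers PEPS with EULER at the original budgets.

\textbf{The cap on comparisons.} In case (a) the cap has no effect. In case (b), the version in~\cite{xu} has no cap. Our proof of $\eps$-optimality holds without it as well, since it uses only a lower bound on the number of comparisons. Some cap is needed for the comparison bound stated in \cite[Theorem 7]{xu}: otherwise $s_0$ alone receives $\lfloor N/2\rfloor$ comparisons, and $N$ includes the lower-order term.

\section{Conclusion}

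The finite-time guarantees of PEPS need only a constant-factor approximation to the best probability of reaching each state. Multiplicative Q-learning provides one, with a short and elementary proof. It would be interesting to know whether an equally short argument can explore a whole layer at once and so remove the quadratic dependence on $S$ from the leading term.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reach}}\label{app:reach}

\begin{proof}
Note that $\ell\ge1$ and $\eta\le1$. Taking reciprocals, the update~(\ref{eq:update}) reads
\begin{equation}\label{eq:recip}
\frac1{Q(x,a)}\gets\frac{1/Q(x,a)+\eta}{1+\eta V(y)}.
\end{equation}

\textbf{Step 1: the values stay large.} For $x\in\cS_j$ with $j\le h$, let $u(x)$ be the largest probability of reaching $z$ from $x$, and put $w(x)=e^{-2(h-j)/H}u(x)$. We show that, with probability at least $1-\delta/(4S)$, we have $V\ge w$ at all states and all times.

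Fix $x$ before layer $h$ with $u(x)>0$, and let $a_x$ be a first action that attains $u(x)$. Draw independent samples $y_1,\dots,y_N$ from $p(\cdot\mid x,a_x)$ in advance, and use $y_i$ as the outcome of the $i$-th play of $(x,a_x)$. The variables $Y_i=w(y_i)$ are i.i.d.\ in $[0,1]$, with mean $q=e^{2/H}w(x)$. Imitating~(\ref{eq:recip}), define
\[
L_0=1,\qquad L_i=\frac{L_{i-1}+\eta}{1+\eta Y_i}.
\]
Let $k=H\ell\ge1$ and $B=(1+1/H)/q\ge1$, so that $k\eta=1/H$ and $k\eta/B=q/(H+1)$. By Bernoulli's inequality and $Y_i\le1$,
\[
\E\,(1+\eta Y_i)^{-k}\le\E\,\frac1{1+Y_i/H}\le1-\frac q{H+1}\le e^{-k\eta/B}\le(1+\eta/B)^{-k}.
\]
Write $\|X\|_k=(\E|X|^k)^{1/k}$. Since $Y_i$ is independent of $L_{i-1}$, the triangle inequality gives
\[
\|L_i\|_k\le\frac{\|L_{i-1}\|_k+\eta}{1+\eta/B},
\]
so $\|L_i\|_k\le B$ for all $i$ by induction. As $1/w(x)=e^{2/H}/q\ge e^{1/H}B$, Markov's inequality yields
\[
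\Pr[L_i>1/w(x)]\le e^{-k/H}=e^{-\ell}.
\]
Hence, except with probability $SNe^{-\ell}=\delta/(4S)$, we have $L_i\le1/w(x)$ for all such $x$ and all $0\le i\le N$.

On this event we induct backward over the layers. On layer $h$ we have $V=w$. Suppose $V\ge w$ on layer $j+1$ at all times, and let $x\in\cS_j$. If $u(x)=0$ there is nothing to prove. Otherwise, the right side of~(\ref{eq:recip}) increases with $1/Q(x,a)$ and decreases with $V(y)$, so after $i$ plays of $(x,a_x)$ we have $1/Q(x,a_x)\le L_i\le1/w(x)$. Thus $V(x)\ge Q(x,a_x)\ge w(x)$ at all times. In particular, $V(s_0)\ge e^{-2}\mu(z)\ge\mu(z)/8$ in every episode.

\textbf{Step 2: large values force visits.} Let $\Phi$ be the product of all entries of $Q$. Initially $\Phi=1$. Consider an episode $s_0=x_0,x_1,\dots,x_h$, and let $V$ denote the values at its start. The entries at $x_j$ do not change until the episode leaves $x_j$, and the action played there has $Q$-value $V(x_j)$. The episode therefore multiplies $\Phi$ by
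\[
\prod_{j=0}^{h-1}\frac{1+\eta V(x_{j+1})}{1+\eta V(x_j)}
=\frac{1+\eta\mathbf 1[x_h=z]}{1+\eta V(s_0)}
\le(1+\eta)^{\mathbf 1[x_h=z]-\mu(z)/8}.
\]
The inequality uses Step 1 and the bound $1+\eta t\ge(1+\eta)^t$ for $t\in[0,1]$. On the other hand, by~(\ref{eq:recip}), each $1/Q(x,a)$ grows by at most $\eta$ per episode. After $N$ episodes,
\[
(1+\eta N)^{-SA}\le\Phi\le(1+\eta)^{\,n-\mu(z)N/8}.
\]
Take logarithms and use $\log(1+\eta N)\le\ell$ and $\log(1+\eta)\ge\eta/2$. This gives $\mu(z)N/8-n\le2SA\ell/\eta=2SAH^2\ell^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Each state uses $N$ episodes and at most $K$ comparisons, which gives the two counts. For the final policy $\hpi$, let
\[
\Delta(s)=\max_a v^{a\circ\hpi}(s)-v^{\hpi}(s)\in[0,1].
\]
We claim that each state $s$ satisfies, with probability at least $1-\delta/S$,
\begin{equation}\label{eq:local}
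\Delta(s)\le\frac{\eps}{2H}\qquad\text{or}\qquad\mu(s)\Delta(s)\le\frac{\eps}{2S}.
\end{equation}

\textbf{The claim implies the theorem.} With probability at least $1-\delta$, (\ref{eq:local}) holds at every state. Let $d(s)\le\mu(s)$ be the probability that $\pi^*$ visits $s$, so that $\sum_sd(s)=H$. Telescoping along a trajectory $(s_h,a_h)_h$ of $\pi^*$, with $v^{\hpi}(s_H)=0$, gives
\begin{align*}
v^{\pi^*}(s_0)-v^{\hpi}(s_0)
&=\E\sum_{h=0}^{H-1}\big[r(s_h,a_h)+v^{\hpi}(s_{h+1})-v^{\hpi}(s_h)\big]\\
&\le\sum_sd(s)\Delta(s)
\le\sum_s\Big(d(s)\frac{\eps}{2H}+\frac{\eps}{2S}\Big)=\eps .
\end{align*}

\textbf{Proof of the claim.} Fix $s\in\cS_h$ and write $\mu=\mu(s)$. We may assume $\mu\ge\eps/(2S)$, since otherwise~(\ref{eq:local}) follows from $\Delta(s)\le1$.

For large $c_0$ we have $N\ge64S^2AH^2\ell^2/\eps$. Indeed, this holds at $N=c_0S^2AH^2\iota^2/\eps$, where $\ell\le6\iota+\log(4c_0)$ and $\iota\ge\log2$, and $N/\ell^2$ increases from there on. So Lemma~\ref{lem:reach} shows that, with probability at least $1-\delta/(4S)$, the number $n$ of visits to $s$ satisfies
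\begin{equation}\label{eq:visits}
n\ge\mu N/16\ge2 .
\end{equation}
These visits supply $\lfloor n/2\rfloor\ge\mu N/48$ pairs.

When $s$ is processed, $\hpi$ is already final on all later layers. Moreover, \Reach\ ignores what happens after an episode arrives at layer $h$. We may therefore condition on the earlier history and on all $N$ episodes up to layer $h$. Then $n$ is fixed, and $\cM$ faces an ordinary dueling bandit problem with arms $a\circ\hpi$. By Assumption~\ref{as:pref}, applied to a best arm and the returned arm, a $\xi$-good answer gives $\Delta(s)\le\xi/C_0$. Suppose~(\ref{eq:visits}) holds.

In case (a), a large $c_0$ ensures $N\ge96SK/\eps$. There are then at least $\mu N/48\ge K$ pairs, so $\cM$ finishes. With probability at least $1-\delta/(4S)$ we get $\Delta(s)\le\xi_0/C_0=\eps/(2H)$.

In case (b), a large $c_0$ ensures $N\ge48SK/H$. Put $\lambda=\max\{1,H/(S\mu)\}$. The number of comparisons given to $\cM$ is at least
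\[
\min\Big\{K,\frac{KS\mu}{H}\Big\}=\frac K\lambda\ge\frac K{\lambda^\alpha}
\ge\Psi\Big(A,\lambda\xi_0,\frac{\delta}{4S}\Big)(\lambda\xi_0)^{-\alpha},
\]
and $\lambda\xi_0\le1$. With probability at least $1-\delta/(4S)$ we get
\[
\Delta(s)\le\frac{\lambda\xi_0}{C_0}=\max\Big\{\frac{\eps}{2H},\frac{\eps}{2S\mu}\Big\}.
\]
In both cases~(\ref{eq:local}) fails with probability at most $\delta/(4S)+\delta/(4S)\le\delta/S$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Take any PAC algorithm and abbreviate $\Psi(\xi)=\Psi(A,\xi,\delta')$. For $j=1,2,\dots$, run it afresh with accuracy $2^{-j}$, padding the run to exactly $\lfloor\Psi(2^{-j})2^{j\alpha}\rfloor$ comparisons. At any moment, recommend the output of the last completed run.

Given $\xi\in(0,1]$, choose $j\ge1$ with $\xi/2\le2^{-j}\le\xi$. The first $j$ runs take at most $2\Psi(\xi/2)(2/\xi)^\alpha$ comparisons. After any fixed number of comparisons at least this large, the last completed run has a nonrandom index that is at least $j$. Its output is $\xi$-good with probability at least $1-\delta'$. The new algorithm is thus target-free, with the same $\alpha$ and with $\Psi$ larger by a constant factor. Apply this to OPT-Maximize and use Theorem~\ref{thm:main}(b).
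\end{proof}

\end{document}
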